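# Class Masking in Multiclass Interpolation: Sharp Coherence Thresholds for Benign Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

In overparameterized multiclass linear classification, the cross-entropy loss leads to the multiclass support vector machine (SVM) and the square loss leads to the min-norm interpolating (MNI) classifier. Wang, Muthukumar and Thrampoulidis gave conditions under which the two coincide and overfit benignly on Gaussian mixtures. Their error bound assumes that the mutual coherence $\epsilon$ of the class means is below an absolute constant. We determine how much coherence can be allowed for $k$ balanced classes of equal energy.

First, equivalence of the two classifiers is guaranteed exactly up to $\epsilon=1/(3k-5)$. Second, benign overfitting is guaranteed exactly up to $\epsilon=2/(1+\sqrt{k-1})$ for MNI ($k\ge7$), and up to $\epsilon=\Theta(k^{-1/2}(\log k)^{-1/4})$ for the SVM. Third, when $k\epsilon^2$ is large, the worst-case accuracy of MNI is $\max\{1/k,\exp(-\Theta((k\epsilon^2)^{1/3}))\}$, while the worst-case error of the SVM is $\Theta(\epsilon)$. Thus cross-entropy is the first to lose a class, but on nearly orthogonal means only the square loss can lose almost all of them.

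## 1 Introduction

Linear classifiers that fit their training data perfectly can generalize well in high dimensions, and the choice of training loss can become irrelevant there [MNS+21, HMX21]. Wang, Muthukumar and Thrampoulidis [WMT23] extended both findings from two classes to $k$ classes. For Gaussian mixtures, their Theorem 2 states that sufficient overparameterization makes the multiclass SVM and the MNI classifier equivalent. Their Theorem 4 bounds the common error when the class means are mutually incoherent.

Incoherence restricts the means one pair at a time. However, each class interacts with $k-1$ others, and many weak correlations can add up. We show that they can make an interpolating classifier assign almost every test point of a class to another class. This happens with clean labels, equal priors and equal energies, at a signal strength where averaging each class gives vanishing error. We find the coherence at which this failure starts for each classifier, and how many classes it can affect.

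### 1.1 Our Contributions

- We show that $\epsilon=1/(3k-5)$ is the exact threshold for equivalence of the SVM and MNI solutions (Theorem 1).
- We give matching upper and lower bounds on the worst-case error of each classifier (Theorems 2 and 3).
- We find the threshold for benign overfitting, exactly for MNI and up to a constant factor for the SVM (Theorems 4 and 5). Both are far above the threshold for equivalence.
- We separate the two losses in both directions (Corollary 1). In particular, at coherence $O((\log k)^{3/2}/\sqrt k)$, MNI can misclassify every class but one while the SVM has vanishing error.

| | MNI (square loss) | SVM (cross-entropy) |
|---|---|---|
| Coherence threshold for benign overfitting | $2/(1+\sqrt{k-1})$ | $\Theta(k^{-1/2}(\log k)^{-1/4})$ |
| Worst-case error when $k\epsilon^2\ge C$ | $1-\max\{1/k,\,e^{-\Theta((k\epsilon^2)^{1/3})}\}$ | $\Theta(\epsilon)$ |

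Our examples satisfy the conditions of [WMT23] on dimension and signal strength. Hence Theorems 2 and 4 of that paper need a coherence assumption that depends on $k$. As stated, the first fails for $k=3$, and the second fails for large $k$ whatever the absolute constant. The recursion used in their proofs omits the inner products between distinct means, so this issue does not arise for orthogonal means.

### 1.2 Related Work

**Equivalence of loss functions.** For two classes, equivalence of SVM and MNI is studied in [MNS+21, HMX21, ASH21], and for mixtures in [WT22, CGB21]. Lai and Muthukumar [LM23] prove approximate equivalences for general losses, including multiclass ones, when the Gram matrix is close to a multiple of the identity. These works ask how large the dimension must be. In our examples the dimension can grow arbitrarily fast.

**Multiclass error analyses.** The works [SAS22, WS23] treat many classes in a bi-level Gaussian covariate model with orthogonal signal directions. Wu and Sahai [WS23] show that MNI can fail there while a noninterpolating classifier succeeds. Their failures come from noise in the learned weights, whereas ours come from a deterministic bias. Asymptotic formulas for a given mixture in the proportional regime appear in [TOS20, LSG+21]. We know of no earlier matching bounds on the worst case over means of a given coherence.

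**Masking and implicit regularization.** It is classical that least squares on indicator labels can *mask* a class; the textbook example has collinear means [HTF09, Section 4.2]. It is also known that high-dimensional noise acts as a ridge penalty for MNI [KLS20] and as a squared hinge loss for the SVM [Sha22]. Proposition 1 is a multiclass instance of that principle. Our contribution is to solve the resulting extremal problems.

### 1.3 Organization

Section 2 gives the setting. Sections 3, 4 and 5 state the results on equivalence, error and benign overfitting. Section 6 proves Theorems 2–5. The proof of Theorem 1 and the auxiliary proofs are in the appendices.

**Notation.** We write $e_j$ for the standard basis vectors and $P=I_k-\mathbf 1\mathbf 1^T/k$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Logarithms are natural. Except when $c$ is an index, $c$ and $C$ are positive absolute constants that may change between lines. They never depend on $k$.

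## 2 Problem setting

### 2.1 Data model

Fix $k\ge2$ and unit vectors $U=[u_1,\dots,u_k]$ with Gram matrix $G=U^TU$. Their *coherence* is $\max_{c\ne j}|G_{cj}|$. We assume it is at most $\epsilon<1$ and write
$$\tau=k\epsilon^2 .$$
The label $y$ is uniform on $[k]$, and $x\mid y\sim\mathcal N(\mu u_y,I_p)$. Given $n$ independent samples, let $Y\in\mathbb R^{k\times n}$ hold the one-hot labels. The feature matrix is $X=\mu UY+Q$, with $Q$ standard Gaussian.

We keep $k$ and $G$ fixed and call a sequence $(n,p,\mu)$ *admissible* if
$$n\to\infty,\qquad n\mu/p\to0,\qquad n\mu^4/p\to\infty. \tag{1}$$
These imply $\mu\to\infty$ and $p/n\to\infty$. The second condition is weaker than the requirement $p>Ck^{3/2}n^{3/2}\mu$ of [WMT23]. The third is the usual signal condition for benign overfitting.

### 2.2 Classification algorithms

A matrix $W=[w_1,\dots,w_k]$ predicts $\arg\max_j w_j^Tx$. We study
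$$W_{\rm MNI}=X(X^TX)^{-1}Y^T,\qquad W_{\rm SVM}=\arg\min\{\|W\|_F:\ (w_{y_i}-w_j)^Tx_i\ge1\ \ \forall i,\ j\ne y_i\}.$$
Gradient descent selects these under the square loss and the cross-entropy loss respectively; see [WMT23, Section 2.4]. We call them *equivalent* if $W_{\rm SVM}=W_{\rm MNI}P$. This says that the SVM interpolates the simplex encoding of the labels, and it implies identical predictions.

### 2.3 Classification error

Let $\mathbb P_{e|c}$ be the test error on class $c$, and let $\mathbb P_e=\frac1k\sum_c\mathbb P_{e|c}$. For $\mathsf A\in\{{\rm MNI},{\rm SVM}\}$, define
$$\mathsf{Err}_{\mathsf A}(k,\epsilon)=\sup\ \limsup_{n\to\infty}\ \mathbb E\,\mathbb P_e(W_{\mathsf A}).$$
The supremum is over all $G$ of coherence at most $\epsilon$ and all admissible sequences. Thus $\mathsf{Err}_{\mathsf A}(k,\epsilon)=0$ means that coherence at most $\epsilon$ guarantees benign overfitting.

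## 3 Equivalence of solutions and geometry of class means

### 3.1 A deterministic reduction

Put $\lambda_n=kp/(n\mu^2)$. After passing to a subsequence, $\lambda_n\to\lambda\in[0,\infty]$. Write $\gamma=1/(1+\lambda)$.

For $0\le\lambda<\infty$, let $\Sigma=UU^T+\lambda I$, acting on the span of the means. The *score matrix of MNI* is
$$H=U^T\Sigma^{-1}U, \tag{2}$$
which equals $G(G+\lambda I)^{-1}$ if $\lambda>0$. For $0<\lambda<\infty$, the *score matrix of the SVM* is $S=U^TW$, where $(W,\Xi)$ solves
$$\min\ \mathcal P(W,\Xi)=\tfrac\lambda2\|W\|_F^2+\tfrac12\|\Xi\|_F^2\quad\text{s.t.}\quad F=U^TW+\Xi,\quad F_{cc}-F_{cj}\ge1\ \ (c\ne j). \tag{3}$$

Class $c$ is *masked* if some off-diagonal entry in row $c$ of the score matrix is at least the diagonal entry. It is *strictly masked* if some such entry is larger. In the remaining cases ($\lambda=\infty$, or the SVM with $\lambda=0$), we declare no class masked.

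**Proposition 1.** *Along an admissible sequence with $\lambda_n\to\lambda$, for either classifier, $\mathbb P_{e|c}\to0$ in probability if $c$ is not masked, and $\mathbb P_{e|c}\to1$ in probability if $c$ is strictly masked.*

The proof is in Appendix A. It remains to count masked classes. All our examples have $0<\lambda<\infty$ and can be realized with
$$p=n^3,\qquad \mu^2=kn^2/\lambda. \tag{4}$$
This sequence is admissible. For large $n$, it meets the conditions on $p$ and $\mu$ in Theorems 2 and 4 of [WMT23].

### 3.2 The coherence threshold for equivalence

**Theorem 1.** *Let $k\ge3$.*

*(a) If $\epsilon<1/(3k-5)$, $n\to\infty$ and $p/(n^2+n^{3/2}\mu)\to\infty$, then the classifiers are equivalent with probability tending to one.*

*(b) If $\epsilon>1/(3k-5)$, there are $G$ of coherence at most $\epsilon$ and $\lambda>0$ for which this probability tends to zero along (4).*

The proof is in Appendix A. Beyond coherence of order $1/k$, the two classifiers must therefore be analyzed separately.

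## 4 Generalization bounds

**Theorem 2 (MNI).** *If $k\epsilon^2\ge C$, then*
$$\max\Big\{\frac1k,\ e^{-C(k\epsilon^2)^{1/3}}\Big\}\ \le\ 1-\mathsf{Err}_{\rm MNI}(k,\epsilon)\ \le\ \max\Big\{\frac1k,\ e^{-c(k\epsilon^2)^{1/3}}\Big\}.$$

A class that masks others can itself be masked, so the failures of MNI form trees. The proof shows that the largest possible tree has $\exp(\Theta(\tau^{1/3}))$ vertices, unless it is limited by $k$. In particular, losing all classes but one becomes possible at coherence of order $(\log k)^{3/2}/\sqrt k$, and no earlier.

**Theorem 3 (SVM).** *For all $k$ and $\epsilon$, $\mathsf{Err}_{\rm SVM}(k,\epsilon)\le310\,\epsilon$. If $k\epsilon^2\ge C$, then $\mathsf{Err}_{\rm SVM}(k,\epsilon)\ge c\,\epsilon$.*

So a small absolute bound on coherence does guarantee small total error for cross-entropy, uniformly in $k$. It gives no such guarantee for the square loss.

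## 5 Conditions for benign overfitting

**Theorem 4 (MNI).** *Let $\epsilon_k=2/(1+\sqrt{k-1})$. If $\epsilon<\epsilon_k$, then $\mathsf{Err}_{\rm MNI}(k,\epsilon)=0$. If $k\ge7$ and $\epsilon>\epsilon_k$, then $\mathsf{Err}_{\rm MNI}(k,\epsilon)\ge1/k$.*

For $k=1000$, this threshold is about $0.061$, while the threshold for equivalence is $1/2995$.

**Theorem 5 (SVM).** *If $10k\epsilon^2\sqrt{1+4\log k}<1$, then $\mathsf{Err}_{\rm SVM}(k,\epsilon)=0$. If $k\epsilon^2\sqrt{\log k}\ge C$, then $\mathsf{Err}_{\rm SVM}(k,\epsilon)\ge1/k$.*

**Corollary 1.** *For every sufficiently large $k$, each of the following holds for some $G$ and $\lambda$ along (4), with convergence in probability.*

*(a) The coherence is $O(k^{-1/2}(\log k)^{3/2})$, $\mathbb P_e(W_{\rm MNI})\to1-1/k$, and $\mathbb P_e(W_{\rm SVM})\to0$.*

*(b) The coherence is $O(k^{-1/2}(\log k)^{-1/4})$, $\mathbb P_e(W_{\rm MNI})\to0$, and $\mathbb P_{e|c}(W_{\rm SVM})\to1$ for some class $c$.*

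*Proof.* For (a), use the construction of Section 6.2, where $\lambda$ may be arbitrarily small. By (12) below, the SVM masks no class once $12\lambda k\epsilon<1$. For (b), the example for Theorem 5 has coherence below $\epsilon_k$ when $k$ is large. ∎

## 6 Proofs of main results

### 6.1 Proof of Theorem 4

**Step 1: A sphere identity.** Fix $c$. Let $w=\Sigma^{-1}u_c/H_{cc}$ and $r_l=u_l^Tw=H_{cl}/H_{cc}$. The vector $w-u_c$ is orthogonal to $u_c$, and $\Sigma w$ is parallel to $u_c$. Hence $(w-u_c)^T\Sigma w=0$. Expanding and completing squares gives
$$\sum_{l\ne c}\Big(r_l-\frac{G_{cl}}2\Big)^2+\lambda\|w-u_c\|^2=\frac14\sum_{l\ne c}G_{cl}^2 . \tag{5}$$
Therefore $r_j\le\frac\epsilon2(1+\sqrt{k-1})$ for all $j\ne c$. This is less than one when $\epsilon<\epsilon_k$.

**Step 2: An extremal configuration.** Put $\eta=\epsilon_k$ and $m=k-2$, so that $m\eta^2=4(1-\eta)$. Take $u_1^Tu_2=\eta$, and for $t\ge1$ set
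$$z=\frac{t}{\sqrt{1-\eta}}\,(2-\eta,\,-1)^T,\qquad v=\frac{z_1u_1+z_2u_2}{\sqrt m}.$$
The other $m$ means are $v+s_l$. Here the $s_l$ form a centered regular simplex orthogonal to $u_1,u_2$, with $\|s_l\|^2=1-\|v\|^2$.

At $t=1$ and for $k\ge7$,
$$v^Tu_1=\eta,\qquad v^Tu_2=-\frac{\eta(1-\eta)}2,\qquad \|v\|^2=\frac{5-3\eta}m<1 .$$
Two of the added means have inner product $(m\|v\|^2-1)/(m-1)=(4-3\eta)/(k-3)$. This lies in $(0,\eta]$, because $k\epsilon_k\ge4$ for $k\ge7$. So the coherence is at most $\epsilon$ for some $t>1$.

On the plane of $u_1,u_2$, the matrix $UU^T$ acts as $u_1u_1^T+u_2u_2^T+mvv^T$. At $\lambda=0$, the leading $2\times2$ block of $H$ is therefore $(I+zz^T)^{-1}$, and
$$H_{11}-H_{12}=\frac{1+z_2^2+z_1z_2}{1+\|z\|^2}=\frac{1-t^2}{1+\|z\|^2}<0 .$$
By continuity, class 1 is strictly masked for small $\lambda>0$. ∎

### 6.2 Proof of Theorem 2

**Argument sketch.** Join each masked class to a class that masks it. We bound the size of the resulting trees by the following lemma, proved in Appendix B. Conversely, we design a score matrix with large trees and realize it by incoherent means. Throughout, $\pi(v)$ denotes the parent of $v$.

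**Lemma 1.** *Let vectors $x_v$, indexed by a finite rooted tree, satisfy $\sum_vx_vx_v^T\preceq I$ and $\|x_v\|^2\ge\delta>0$. Suppose that every non-root vertex satisfies*
$$\|x_{\pi(v)}\|^2-\|x_v\|^2\ \ge\ \|x_{\pi(v)}-x_v\|^2\ \ge\ \delta. \tag{6}$$
*Then the tree has at most $\exp(C\delta^{-1/3})$ vertices.*

**Step 1: The lower bound on accuracy.** Put $x_c=\Sigma^{-1/2}u_c$, so that $H_{cj}=x_c^Tx_j$ and $\sum_cx_cx_c^T\preceq I$. For each masked $c$, choose $\pi(c)\ne c$ with $H_{c,\pi(c)}\ge H_{cc}$. This is equivalent to the first inequality of (6). The $x_c$ are distinct, so $\pi$ strictly increases norms. It thus defines a forest whose roots are the unmasked classes.

There is at least one root, so the accuracy is at least $1/k$. This proves the lower bound when $\epsilon>1/2$, since then $e^{-C\tau^{1/3}}\le1/k$.

Now let $\epsilon\le1/2$, and suppose some class is masked. Then $r_j\ge1$ for some $j$ in (5), and $\|w-u_c\|\ge r_j-G_{cj}\ge1/2$. So (5) gives $1+\lambda\le\tau$. Hence every class has $u_c^T\Sigma u_c\le1+\lambda+\tau\le2\tau$. By Cauchy–Schwarz,
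$$\|x_c\|^2\ge\frac1{2\tau},\qquad \|x_c-x_j\|^2\ge\frac{(1-G_{cj})^2}{u_c^T\Sigma u_c}\ge\frac1{8\tau}.$$
Lemma 1 with $\delta=1/(8\tau)$ shows that there are at least $ke^{-C\tau^{1/3}}$ roots.

**Step 2: A score matrix with large trees.** Fix an integer $N\ge4$. Take a tree of depth $N^2$ in which an internal vertex has two children if its depth is divisible by $N$, and one child otherwise. It has $2^N$ leaves. Add a path of $N$ auxiliary ancestors above the root, to be used only as coordinates. Define
$$x_v=a_v\sum_{i=1}^{N-1}f(i)\,e_{\pi^i(v)},\qquad f(i)=\sqrt{\frac2N}\sin\frac{\pi i}N,\qquad a_v=\frac{(1-6/N^2)^{{\rm depth}(v)}}{2\sqrt N}.$$
We have $\sum f(i)^2=1$ and $\sum f(i)\le\sqrt N$. Also, $\sum f(i)f(i+1)=\cos(\pi/N)\ge1-5/N^2$. So every non-root vertex satisfies
$$x_v^Tx_{\pi(v)}-\|x_v\|^2\ \ge\ a_va_{\pi(v)}/N^2\ \ge\ c_0/N^3, \tag{7}$$
where $c_0>0$ is absolute.

The entries of each $x_v$ sum to at most $1/2$. A vertex has at most two descendants at any given distance below $N$, so each coordinate sums to at most $1$ over $v$. The Gram matrix of the $x_v$ is therefore entrywise nonnegative with row sums at most $1/2$.

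Choose $\lceil k2^{-N}\rceil$ subtrees containing the root, with $k$ vertices in total. Let $H_0$ be the direct sum of their Gram matrices. Then $0\preceq H_0\preceq I/2$.

**Step 3: Realization by incoherent means.** We may assume $\tau\le\sqrt k$. Indeed, $\mathsf{Err}_{\rm MNI}$ is monotone in $\epsilon$, $k$ is large, and the claimed upper bound already equals $1/k$ at $\tau=\sqrt k$. Choose an odd prime $q\in(k/\tau,2k/\tau]$.

We use the standard mutually unbiased bases [WF89]. For each $a\in\mathbb Z_q$, the vectors $(q^{-1/2}e^{2\pi{\rm i}(as^2+bs)/q})_{s\in\mathbb Z_q}$, $b\in\mathbb Z_q$, form an orthonormal basis of $\mathbb C^q$. By the quadratic Gauss sum, inner products between different bases have modulus $q^{-1/2}$. Adjoining the multiples by ${\rm i}$ gives $q$ orthonormal bases of $\mathbb R^{2q}$ whose union has coherence at most $q^{-1/2}<\epsilon$.

List these vectors basis by basis, and let $L$ be the Gram matrix of the first $k\le q^2$ of them. They include $\lfloor k/(2q)\rfloor\ge\tau/8$ complete bases, so the nonzero eigenvalues of $L$ are at least $\tau/8$. The projection $\Pi$ onto the range of $L$ thus has all entries at most $8/\tau$ in absolute value. Set
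$$H_1=(I-\Pi)H_0(I-\Pi),\qquad M=H_1(I-H_1)^{-1},\qquad G=E(L+\lambda M)E,$$
where $E={\rm diag}\big((1+\lambda M_{cc})^{-1/2}\big)$. This $G$ is positive semidefinite with unit diagonal. Its coherence is at most $\epsilon$ for small $\lambda$.

As $\lambda\to0$, we have $E\to I$. Since $L$ and $M$ have orthogonal ranges,
$$I-H=E^{-1}(L/\lambda+M+E^{-2})^{-1}E^{-1}\ \longrightarrow\ I-\Pi-H_1 .$$
The limit of $H-H_0$ is $\Pi-\Pi H_0-H_0\Pi+\Pi H_0\Pi$. By the row-sum and norm bounds on $H_0$, its entries are at most $20/\tau$ in absolute value.

Take $N=\lfloor c\tau^{1/3}\rfloor$, with $c$ small enough that $c_0/N^3>40/\tau$. By (7), every non-root class is strictly masked for all sufficiently small $\lambda$. The limiting accuracy is at most $\lceil k2^{-N}\rceil/k\le\max\{1/k,2^{1-N}\}$. ∎

### 6.3 Proofs of the upper bounds in Theorems 3 and 5

**Duality and notation.** We use the dual parameterization of [WMT23, Section 6.1]. The dual of (3) maximizes
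$$\mathcal D(\beta)={\rm tr}\,\beta-\tfrac12\|\beta\|_F^2-\tfrac1{2\lambda}\|U\beta\|_F^2\quad\text{over}\quad\mathcal C=\{\beta:\ \beta\mathbf 1=0,\ \beta_{cj}\le0\ (c\ne j)\}.$$
For any feasible primal and dual points, direct expansion gives
$$\mathcal P-\mathcal D=\tfrac\lambda2\|W-U\beta/\lambda\|_F^2+\tfrac12\|\Xi-\beta\|_F^2+\sum_{c\ne j}|\beta_{cj}|\,(F_{cc}-F_{cj}-1). \tag{8}$$
From now on, $W,\Xi,\beta$ denote the optimum, where all three terms vanish. By strong concavity, any feasible $W',\Xi',\beta'$ satisfy
$$\tfrac1\lambda\|U(\beta-\beta')\|_F^2+\|\beta-\beta'\|_F^2\le2\big(\mathcal P(W',\Xi')-\mathcal D(\beta')\big). \tag{9}$$

Write $a_c=\beta_{cc}$, $b_{cj}=-\beta_{cj}$, $B_j=\sum_{c\ne j}b_{cj}$ and $\theta_c=F_{cc}-1$. Then
$$\lambda w_j=a_ju_j-\sum_{c\ne j}b_{cj}u_c,\qquad S_{cc}=1+\theta_c-a_c,\qquad S_{cj}\le\theta_c+b_{cj}, \tag{10}$$
with equality in the last relation when $b_{cj}>0$. Since $a_c=\sum_{j\ne c}b_{cj}$, we obtain three facts.

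- If $j$ masks $c$, then $a_c+b_{cj}\ge1$.
- If $a_c>1$, then $c$ is strictly masked.
- With $a^*=\max_ca_c$ and $\Delta=\max_{c\ne j}(S_{cj}-S_{cc})$, we have $a^*\le1+\Delta$.

Finally, $F\mathbf 1=0$ forces $\theta_c\ge-1/k$. Hence
$$\sum_{c\ne j}b_{cj}S_{cj}=\sum_{c\ne j}b_{cj}(b_{cj}+\theta_c)\ge B_j(B_j-1)/k. \tag{11}$$

**Step 1: A truncation argument.** The next lemma is the source of the logarithm in Theorem 5.

**Lemma 2.** *Every entry of $\beta$ has absolute value at most $(\lambda+\tau)\sqrt{1+4\log k}$.*

*Proof.* Put $\kappa=\lambda+\tau$, $\hat u_c=(u_c/\sqrt\lambda,\,e_c)$ and $\hat w_j=(\sqrt\lambda w_j,\,\Xi e_j)$. Then (3) minimizes $\frac12\sum_j\|\hat w_j\|^2$ with $F_{cj}=\hat u_c^T\hat w_j$, and the optimum is $\hat w_j=\sum_c\beta_{cj}\hat u_c$. The vectors $d_c=(\sqrt\lambda u_c,\ e_c-Ge_c)$ satisfy
$$\hat u_l^Td_c=\mathbb 1\{l=c\},\qquad \|d_c\|^2\le\kappa,\qquad \hat w_j^Td_c=\beta_{cj}.$$
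In particular $(d_j)_j$ is feasible, so the average of $\|\hat w_j\|^2$ is at most $\kappa$.

Order the classes by decreasing $\|\hat w_j\|$, and let $m_i$ be the average of the first $i$ squared norms. Fix $i<k$. For each $c\le i$, let $j(c)$ maximize $F_{cj}$ over $j>i$, and replace $\hat w_c$ by
$$\hat w_{j(c)}-d_{j(c)}+d_c .$$
The result is feasible. In a row $l>i$, the diagonal entry is unchanged, and each new entry is $F_{l,j(c)}-\mathbb 1\{l=j(c)\}\le F_{ll}-1$. In a row $l\le i$, the diagonal entry is $1+\max_{j>i}F_{lj}$, and every other entry equals $F_{lj}$ for some $j>i$.

With $j=j(c)$, the new vector has squared norm
$$\|\hat w_j\|^2+2(\beta_{cj}-\beta_{jj})+\|d_c-d_j\|^2\le\|\hat w_{i+1}\|^2+4\kappa .$$
Optimality therefore gives $m_i\le\|\hat w_{i+1}\|^2+4\kappa$, that is, $m_i-m_{i+1}\le4\kappa/(i+1)$. Summing yields $m_1\le\kappa(1+4\log k)$. Finally, $|\beta_{cj}|\le\|d_c\|\|\hat w_j\|\le\sqrt{\kappa m_1}$. ∎

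**Step 2: No masking below the threshold of Theorem 5.** Suppose $10\tau\sqrt{1+4\log k}<1$, which implies $\epsilon<1/6$. If $\lambda\le4\tau$, Lemma 2 gives $a_c+b_{cj}<1$, so no class is masked.

Let $\lambda>4\tau$. Taking the inner product of the first equation in (10) with $\sum_{c\ne j}b_{cj}u_c$ gives $\lambda\sum_{c\ne j}b_{cj}S_{cj}\le\epsilon a_jB_j$. By (11), $B_j\le1+k\epsilon a_j/\lambda$, so $\epsilon B_j\le\epsilon+a^*/2$. Also by (10),
$$(1+\lambda)S_{cc}\ge1+\theta_c-\epsilon B_c,\qquad (1+\lambda)S_{cj}\le\theta_c+\epsilon(a_j+B_j).$$
It follows that
$$(1+\lambda)\Delta\le(\epsilon+\tfrac12)a^*+2\epsilon-1<\tfrac23(a^*-1)\le\tfrac23\Delta .$$
Hence $\Delta<0$, and no class is masked.

**Step 3: The upper bound of Theorem 3.** We may assume $\epsilon\le1/100$ and, by Step 2, $k\ge10$.

Take $\beta'=(1-\gamma)P$ and $(W',\Xi')=(1-\gamma\epsilon)^{-1}(\gamma UP,\beta')$. Both are feasible. With $T=\gamma\,{\rm tr}(PG)+(1-\gamma)(k-1)\le(k-1)(1+\gamma\epsilon)$, the duality gap is
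$$(1-\gamma)\Big[\frac T2\big(1+(1-\gamma\epsilon)^{-2}\big)-(k-1)\Big]\le3\gamma(1-\gamma)k\epsilon .$$
If $j$ masks $c$, then $\beta_{cc}-\beta_{cj}\ge1$, whereas $\beta'_{cc}-\beta'_{cj}=1-\gamma$. So row $c$ contributes at least $\gamma^2/2$ to $\|\beta-\beta'\|_F^2$. By (9),
$$\#\{\text{masked classes}\}\le12\lambda k\epsilon. \tag{12}$$
This suffices for $\lambda\le4$.

Let $\lambda>4$. If $B_j\ge1$, then (10) and (11) give $\lambda\|w_j\|^2\le a_ju_j^Tw_j$, that is, $\|\lambda w_j-a_ju_j/2\|\le a_j/2$. If $B_j<1$, then (10) gives $\lambda S_{cj}\le\epsilon(a_j+1)$ and $\lambda S_{jj}\ge-\epsilon$. In both cases,
$$\lambda S_{cj}\le\tfrac{1+\epsilon}2a^*+\epsilon\quad(c\ne j),\qquad \lambda S_{jj}\ge-\epsilon .$$
Now $a^*\le1+\Delta$ gives $a^*\le1.16$. Thus all off-diagonal scores are at most $0.6/\lambda\le0.75\gamma$.

A masked class therefore has $u_c^Tw_c\le0.75\gamma$, while $u_c^T(\gamma UPe_c)\ge\gamma(1-1/k-\epsilon)\ge0.89\gamma$. By (9), $\|W-\gamma UP\|_F^2\le6\gamma^2k\epsilon$. So at most $6k\epsilon/0.14^2\le310k\epsilon$ classes are masked. ∎

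### 6.4 Proofs of the lower bounds in Theorems 3 and 5

**Argument sketch.** We first prescribe optimality conditions on a small set of classes, with one large dual variable. We then add many weakly correlated classes so that a scaled copy of this prescription nearly solves (3).

**Definition 1.** A *template* of size $t$ consists of vectors $\alpha_j,z_j\in\mathbb R^t$ and numbers $\zeta_j\ge0$, for $j\in[t]$. Write $\alpha_{cj}$ and $z_{cj}$ for the $c$-th entries, and put $\vartheta_c=z_{cc}+\alpha_{cc}-1$ and $\rho_c=\sum_j\alpha_{cj}$. We require:

- (T1) For $c\ne j$: $\alpha_{cj}\le0$ and $z_{cj}+\alpha_{cj}\le\vartheta_c$, with equality in at least one.
- (T2) $\vartheta_c\ge0$, $\rho_c\ge0$ and $\vartheta_c\rho_c=0$.
- (T3) $\alpha_i^Tz_j\le\zeta_i\zeta_j$ for $i\ne j$, and $\nu_j^2:=\alpha_j^Tz_j-\zeta_j^2>0$.

The template is *$D$-bounded*, for $D\ge1$, if all of $\|\alpha_j\|_1,\|z_j\|,\zeta_j,1/\nu_j$ are at most $D$. A direct sum of $D$-bounded templates is again one.

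The following lemmas are proved in Appendix C.

**Lemma 3.** *For every integer $A\ge4$, there is a $D$-bounded template of size $t$, with $t,D\le e^{CA^2}$, in which some $\alpha_{cc}$ equals $A$.*

**Lemma 4.** *Take a $D$-bounded template of size $t$ and $\sigma\in(0,1/2]$. Let $V$ be the number of indices with $\sigma\alpha_{cc}\ge2$. Let $R\ge1$, $g\ge8tD^4$ and $k\ge6Rtg$ be integers. Then there are $k$ means of coherence at most*
$$2\sqrt{\sigma/(tg)}+4D^4/g$$
*and $\lambda\in(0,1]$ for which the SVM strictly masks at least $R\big(V-74D^5t\sqrt{t/g}\big)$ classes.*

**Completing the proof of Theorem 5.** The hypothesis forces $k$ to be large. Apply Lemma 3 with $A=\lfloor c\sqrt{\log k}\rfloor$, where $c$ is small enough that $t,D\le k^{1/100}$. Apply Lemma 4 with $\sigma=2/A$, $R=1$ and $g=\lfloor k/(6t)\rfloor$. Then $V\ge1$ and $74D^5t\sqrt{t/g}<1$, so a class is strictly masked. The coherence is $O((Ak)^{-1/2})=O(k^{-1/2}(\log k)^{-1/4})$. ∎

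**Completing the proof of Theorem 3.** Take the direct sum of $J$ copies of the template with $A=4$. Then $D=O(1)$, $t=\Theta(J)$, and $V\ge J$ for $\sigma=1/2$. Let $g$ be a large constant multiple of $t$, so that $74D^5t\sqrt{t/g}\le J/2$. The coherence is at most $C/J$, so we choose $J=\lceil C/\epsilon\rceil$. When $k\epsilon^2$ is large, $R=\lfloor k/(6tg)\rfloor\ge\max\{1,ck\epsilon^2\}$. At least $RJ/2\ge ck\epsilon$ classes are strictly masked. ∎

## 7 Conclusion and future work

Pairwise incoherence guarantees equivalence of the two losses only at scale $1/k$, and benign overfitting up to roughly $1/\sqrt k$. Past that scale, the square loss can fail on almost every class, while cross-entropy fails on at most an $O(\epsilon)$ fraction.

Our results concern worst-case geometry, and the limit $n,p\to\infty$ is taken with $k$ fixed. The examples for Theorems 1 and 4 need only three and seven classes. The constants in the other constructions are very large and have not been optimized. We have not treated the one-vs-all SVM, anisotropic noise, or classifiers with an intercept. It would also be useful to know how close learned class means come to the configurations found here.

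## A Proofs of Proposition 1 and Theorem 1

### A.1 Proof of Proposition 1

Let $K=X^TX$. Both classifiers have the form $W=X\Lambda$, where $\Lambda\in\mathbb R^{n\times k}$ maximizes
$${\rm tr}(Y\Lambda)-\tfrac12{\rm tr}(\Lambda^TK\Lambda)$$
over a convex cone. For MNI there is no constraint. For the SVM, the constraints are $\Lambda\mathbf 1=0$ and $\Lambda_{ij}\le0$ for $j\ne y_i$. Let $\bar\Lambda$ be the maximizer when $K$ is replaced by $\bar K=pI+\mu^2Y^TGY$, and write $\|\Lambda\|_*^2={\rm tr}(\Lambda^T\bar K\Lambda)$.

**Comparing the two duals.** We have $\|Q^TQ-pI\|=O_P(\sqrt{np})$, and the projection of $Q$ on the span of the means has norm $O_P(\sqrt n)$. Also, $\|\mu UY\bar K^{-1/2}\|\le1$ and $\bar K\succeq pI$. Hence
$$\eta:=\|\bar K^{-1/2}(K-\bar K)\bar K^{-1/2}\|=O_P(\sqrt{n/p}).$$
Adding the first-order optimality conditions of the two problems gives $\|\Lambda-\bar\Lambda\|_*^2\le\eta\|\Lambda\|_*\|\Lambda-\bar\Lambda\|_*$. Therefore
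$$\|\Lambda-\bar\Lambda\|_*=O_P(\sqrt{n/p})\,\|\bar\Lambda\|_*. \tag{13}$$
Moreover, $\|\bar\Lambda\|_*^2={\rm tr}(Y\bar\Lambda)\le\sqrt{n/p}\,\|\bar\Lambda\|_*$. So $\|\Lambda\|_F=O_P(\sqrt n/p)$, and
$$\mu U^TW=\mu^2GY\bar\Lambda+O_P(\mu n/p),\qquad \|W\|_F=O_P(\sqrt{n/p}). \tag{14}$$
Put $\gamma_n=1/(1+\lambda_n)\ge\frac12\min\{1,n\mu^2/(kp)\}$. By (1), both $O_P$ terms in (14) are $o_P(\gamma_n)$.

**Reducing to $k$ points.** Let $\Omega=\frac knYY^T$, which tends to $I$ in probability. By uniqueness, the rows of $\bar\Lambda$ are constant within each class. We may thus write
$$\bar\Lambda=\frac{1-\gamma_n}p\,Y^T\Omega^{-1}\Theta_n. \tag{15}$$
Substitution turns the objective into
$$\frac{\gamma_n}{\mu^2}\Big[{\rm tr}\,\Theta-\tfrac12{\rm tr}(\Theta^T\hat G_n\Theta)\Big],\qquad \hat G_n=\gamma_nG+(1-\gamma_n)\Omega^{-1}.$$
The matrix $\Theta_n$ maximizes this over all matrices for MNI, and over $\mathcal C$ for the SVM. Also, $\mu^2GY\bar\Lambda=\gamma_nG\Theta_n$. By (14), the scores of a test point from class $c$, divided by $\gamma_n$, equal row $c$ of $G\Theta_n$ plus $o_P(1)$.

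**Taking the limit.** There are four cases.

- If $0<\lambda<\infty$, strong concavity gives convergence of $\Theta_n$. The limit of $\gamma_nG\Theta_n$ is $H$ for MNI. For the SVM it is $S$, by the substitution $\beta=(1-\gamma)\Theta$.
- If $\lambda=\infty$, then $\Theta_n$ tends to $I$ or $P$. The score differences tend to $1-G_{cj}>0$.
- For MNI with $\lambda=0$, we have $\gamma_nG\Theta_n=U^T(U\Omega U^T+\lambda_nI)^{-1}U\Omega\to H$.
- For the SVM with $\lambda=0$, optimality gives ${\rm tr}\,\Theta_n\ge\gamma_n\|U\Theta_n\|_F^2$. Membership in $\mathcal C$ gives $\sqrt k\|U\Theta_n\|_F\ge{\rm tr}(G\Theta_n)\ge(1-\epsilon)\,{\rm tr}\,\Theta_n$. So $\Theta_n$ is bounded, and $G\Theta_n=\hat G_n\Theta_n+o_P(1)$. By first-order optimality, $(\hat G_n\Theta_n)_{cc}-(\hat G_n\Theta_n)_{cj}\ge1$.

The proposition follows in each case. ∎

### A.2 Proof of Theorem 1

The matrix $K^{-1}Y^TP$ maximizes the dual objective subject to $\Lambda\mathbf 1=0$, and $X$ is injective almost surely. So equivalence holds exactly when $(K^{-1}Y^TP)_{ij}\le0$ for all $j\ne y_i$. This is the sign condition of [WMT23, Theorem 1], with weak inequalities.

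In both parts of the theorem, $G\succ0$. For MNI, $\|\bar\Lambda\|_*^2=\gamma_n\mu^{-2}\,{\rm tr}\,\hat G_n^{-1}$, so (13) gives
$$\Big(\frac p{1-\gamma_n}\Big)^2\|\Lambda-\bar\Lambda\|_F^2=O_P\Big(\frac{n^3\mu^2}{p^2}+\frac{n^2}p\Big)=o_P(1).$$
By (15), it suffices to find the strict signs of the off-diagonal entries of $\hat G^{-1}P$, where $\hat G=I+\gamma(G-I)$. With $r=\hat G^{-1}e_c$, we have $r_c>0$ and
$$k(\hat G^{-1}P)_{cj}=(k-1)r_j-\sum_{l\ne c,j}r_l-r_c. \tag{16}$$

(a) Let $m=\max_{l\ne c}|r_l|$. The equations $\hat Gr=e_c$ give $m\le\epsilon r_c+(k-2)\epsilon m$. So (16) is at most $(2k-3)m-r_c$, which is negative when $(3k-5)\epsilon<1$.

(b) Choose $\epsilon'$ strictly between $1/(3k-5)$ and $\min\{\epsilon,1/(k-1)\}$. Let $s=(1,1,-1,\dots,-1)^T$ and $G=(1+\epsilon')I-\epsilon'ss^T$. For $c=1$, the solution has $r_l=s_lm$ for $l\ne1$, where
$$m=\frac{\gamma\epsilon'r_1}{1-(k-2)\gamma\epsilon'}.$$
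For $j=2$, (16) equals $(2k-3)m-r_1$. This is positive once $\lambda$ is small enough that $(3k-5)\gamma\epsilon'>1$. ∎

## B Proof of Lemma 1

Write $h_v=\|x_v\|^2\in[\delta,1]$. We cut the tree into cells and find a potential that halves from each generation of cells to the next.

**Cells.** Fix $v$ and put $h=h_v$. Any $x_c$ within $\sqrt h/2$ of $x_v$ has $x_c^Tx_v\ge h/2$. Since $\sum_c(x_c^Tx_v)^2\le h$, there are at most $4/h$ such vertices.

The *cell* of $v$ consists of $v$ and the descendants whose whole path from $v$ stays within $\sqrt h/8$ of $x_v$. Let $m_v$ be its size, and put $\omega_v=h_vm_v\le4$. An *exit* is a vertex outside the cell whose parent is inside.

The path from $v$ to an exit $c$ has at most $m_v$ edges. Each has length at least $\sqrt\delta$, and their total length is at least $\sqrt h/8$. By (6) and Cauchy–Schwarz,
$$h-h_c\ge\tfrac1{64}\max\{h^2/\omega_v,\ \sqrt{h\delta}\}. \tag{17}$$

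**The potential.** For a large constant $\Gamma$, define
$$\varphi(s)=\min\{s^{-2},\ \delta^{-5/12}s^{-3/4}\},\qquad \psi(h)=\Gamma\int_0^h\varphi(s)\,ds,\qquad \Phi(v)=\omega_ve^{\psi(h_v)} .$$
The function $\varphi$ is decreasing, and $\varphi(s)\ge s^{-7/6}$ on $[\delta,1]$. Splitting the integral at $\delta^{1/3}$ gives $\psi(1)\le5\Gamma\delta^{-1/3}$. We claim that
$$\sum_{c\text{ exit of }v}\Phi(c)\le\tfrac12\Phi(v). \tag{18}$$
Call an exit *near* if its last edge has length at most $\sqrt h/8$, and *far* otherwise.

**Near exits.** Their cells are disjoint and lie within $\sqrt h/2$ of $x_v$. So $\sum_{\rm near}\omega_c\le4$.

The maximum in (17) is at least the weighted geometric mean $(h^2/\omega_v)^{1/6}(h\delta)^{5/12}$. Using this and $\omega_v\le4$ for the two branches of $\varphi$, we get
$$\psi(h)-\psi(h_c)\ge\Gamma\varphi(h)(h-h_c)\ge\Gamma\omega_v^{-1/6}/256 .$$
Since $e^{-x}\le6!\,x^{-6}$, the near exits contribute at most $C\Gamma^{-6}\Phi(v)$.

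**Far exits.** Here (6) gives $h_c\le63h/64$. Hence
$$\psi(h)-\psi(h_c)\ge\Gamma\int_{h_c}^{64h_c/63}s^{-7/6}\,ds\ge\Gamma h_c^{-1/6}/C .$$
Since $e^{-x}\le12!\,x^{-12}$, we obtain $\Phi(c)\le C\Gamma^{-12}h_c^2e^{\psi(h)}$.

The children $c$ of a cell vertex $j$ satisfy $x_c^Tx_j\ge h_c$, so their values $h_c^2$ sum to at most $h_j\le h$. Therefore $\sum_{\rm far}h_c^2\le\omega_v$, and the far exits contribute at most $C\Gamma^{-12}\Phi(v)$. This proves (18) for large $\Gamma$.

**Conclusion.** The cells of the root, of its exits, of their exits, and so on, partition the tree. By (18), their potentials sum to at most $2\Phi({\rm root})\le8e^{\psi(1)}$. Since $\Phi(v)\ge\delta m_v$, the tree has at most $8\delta^{-1}\exp(5\Gamma\delta^{-1/3})\le\exp(C\delta^{-1/3})$ vertices. ∎

## C Lemmas used in the SVM constructions

### C.1 Proof of Lemma 3

Put $b=1/(64A)$ and $L=128A^2-2$. Build a tree of depth $L$ whose root, labeled $0$, has $64A^2$ children. Each vertex at depth 1 has one child, and each deeper internal vertex has two.

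For $j$ at depth $d$, let $s_j=32A^2$ if $d=1$, and $s_j=32A^2-d/4$ if $d\ge2$. Leaves have $s_j=1/2$. Set $\alpha_0=Ae_0$ and $z_0=(A+1-b)e_0$. For $j\ne0$, set
$$\alpha_j=\begin{cases}\frac14e_j-be_0,&d=1,\\[2pt] \frac12e_j-\frac14e_{\pi(j)},&d\ge2,\end{cases}\qquad z_j=s_j\Big(\frac{e_0}{16A}+\sum_ie_i\Big),$$
where $i$ runs over $j$ and its non-root ancestors.

**Conditions (T1) and (T2).** We have $\vartheta_0=2A-b$. At depth 1, $\vartheta_c=s_c-3/4$, and at greater depths $\vartheta_c=s_c-1/2$. These are nonnegative and vanish at the leaves. The row sums $\rho_c$ equal $1/2$ at the leaves and vanish elsewhere. This gives (T2).

Substitution shows that $z_{cj}+\alpha_{cj}=\vartheta_c$ when $j$ is a child of $c$. For all other $j\ne c$, we have $\alpha_{cj}=0$. If $j$ is a more distant descendant, then $z_{cj}\le\vartheta_c$, because this holds for grandchildren and $s_j$ decreases with depth. Otherwise $z_{cj}=0$. This gives (T1).

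**Condition (T3).** Let $E_j=\alpha_j^Tz_j$. Then $E_0\ge A^2$ and $E_j=f_js_j$ for $j\ne0$. Here $f_j\in[1/5,1/4]$ at depth 1 and $f_j=1/4$ at greater depths. For $i\ne j$ there are three cases.

- If $i$ is not an ancestor of $j$, then $\alpha_i^Tz_j\le0$.
- If $i=0$, then $\alpha_0^Tz_j=s_j/16$, so $(\alpha_0^Tz_j)^2/(E_0E_j)\le5/8$.
- If $i\ne0$ is an ancestor of $j$, then $\alpha_i^Tz_j=f_is_j$, so $(\alpha_i^Tz_j)^2/(E_iE_j)\le s_j/s_i\le1-1/(128A^2)$.

Hence (T3) holds with $\zeta_j^2=(1-1/(256A^2))E_j$. Since $E_j\ge1/8$, we can take $D=O(A^3)$. The size is at most $1+64A^22^L$. ∎

### C.2 Proof of Lemma 4

Put $\lambda=D\sqrt{8t/g}\le1$, so that $\lambda/2\le1-\gamma\le\lambda$.

**The means.** Work first in $\mathbb R^t\times\mathbb R^t\times\mathbb R$. The $t$ *core* classes have means $u_j=(e_j,0,0)$ and trial weights
$$w_j'=\big(z_j+(1-\sigma)\alpha_j,\ z_j,\ \zeta_j\big).$$
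Let $o_1,\dots,o_t$ be the rows of the orthogonal Hartley matrix, whose entries $t^{-1/2}(\cos+\sin)(2\pi ij/t)$ are at most $\sqrt{2/t}$ in absolute value. Consider the list of $4t$ vectors $\phi$ given, for $i\in[t]$, by
$$\pm\sqrt{\tfrac\sigma{1-\sigma}}\,(o_i,-o_i,0),\qquad \tfrac{\sqrt\sigma}{\nu_i}(0,\alpha_i,-\zeta_i),\qquad \sqrt{\tfrac\sigma t}\,(0,0,1).$$
Each has $\|\phi\|^2\le2D^4$. In the sum below, the three families contribute $\sigma(\alpha_j,-\alpha_j,0)$, $\sigma(0,\alpha_j,-\zeta_j)$ and $\sigma(0,0,\zeta_j)$ respectively, the second by (T3). Thus
$$\sum_\phi(\phi^Tw_j')_+\,\phi=\sigma(\alpha_j,0,0). \tag{19}$$
Checking each family also gives $\sum_j(\phi^Tw_j')_+\le D\sqrt{2t}$ for every $\phi$.

For each $\phi$, add a group of $g$ *auxiliary* classes with means $u_l=v_l+s_l$, where $v_l=\phi/\sqrt g$. The $s_l$ of the group form a centered regular simplex in a new orthogonal subspace, with $\|s_l\|^2=1-\|v_l\|^2\ge3/4$.

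Take $R$ mutually orthogonal copies of this configuration. At least $g$ classes remain; make them one more auxiliary group, with $v_l=0$. Inner products between core and auxiliary means are at most $2\sqrt{\sigma/(tg)}$ in absolute value. Between auxiliary means they are at most $2D^4/g+1/(g-1)\le4D^4/g$. This proves the coherence bound.

**A feasible dual point.** Let $m\ge4Rtg$ be the number of auxiliary classes. In a core column $j$, put $\beta'_{cj}=\sigma\alpha_{cj}$ for core rows in the same copy, and zero for other core rows. For auxiliary rows put $\beta'_{lj}=-(v_l^Tw_j')_+$.

Define $r\in\mathbb R^k$ by $r_c=\sigma\rho_c\in[0,D]$ on core classes, and $r_l=1-\gamma+\sum_{j\text{ core}}\beta'_{lj}$ on auxiliary classes. Since $D\sqrt{2t/g}=\lambda/2$, we have $0\le r_l\le\lambda$. Let auxiliary column $l$ of $\beta'$ be $(1-\gamma)e_l-r/m$. Then $\beta'\in\mathcal C$.

By (19), the core columns of $U\beta'$ vanish. Since $U\beta'\mathbf 1=0$, auxiliary column $l$ of $U\beta'/\lambda$ is then $\gamma(u_l-\bar v)$, where $\bar v$ is the average of the $v_l$.

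**A feasible primal point.** In core columns, use $w_j'$ and let $\Xi'$ agree with $\beta'$. In auxiliary columns, use $w_l'=\gamma s_l/\|s_l\|^2$ and $\Xi'e_l=(1-\gamma)e_l$.

A core row of $F'=U^TW'+\Xi'$ has entries $z_{cj}+\alpha_{cj}$ in the core columns of its copy, and zeros elsewhere. It is feasible by (T1) and (T2).

An auxiliary row $l$, in a group of size $g_l$, has diagonal entry $1$. Its entries are $\min\{v_l^Tw_j',0\}$ in core columns, $-\gamma/(g_l-1)$ in the other columns of its group, and zero elsewhere. It is also feasible.

**The duality gap.** We bound the three terms of (8). We have $\|w_j'\|^2\le6D^2$ on the core and $\sum_l\|v_l\|^2\le8RtD^4$. So the first term is at most
$$\frac\lambda2\Big[6D^2Rt+\sum_l\Big(\frac{\|v_l\|^4}{\|s_l\|^2}+\|v_l-\bar v\|^2\Big)\Big]\le11\lambda D^4Rt .$$
The second term is $\|r\|^2/(2m)\le\frac12(\lambda^2+D^2/(4g))\le\lambda$. In the third, core rows contribute zero by (T1) and (T2). An auxiliary row contributes only within its own group, so this term equals $\sum_l\gamma r_l/m\le\lambda$.

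By (9),
$$\|\beta-\beta'\|_F^2\le26\lambda D^4Rt\le74D^5Rt\sqrt{t/g}.$$
There are $RV$ core classes with $\beta'_{cc}\ge2$. All but at most $74D^5Rt\sqrt{t/g}$ of them therefore have $\beta_{cc}>1$, and these are strictly masked. ∎
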